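\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{D_{K\!L}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The Shape of the Sample Complexity Distribution:\\ Cutoff and Limit Laws for Identifying a Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictor that identifies a hypothesis from random observations needs a random number of them.
This raises three questions: how widely can that number vary, when is it essentially deterministic, and which distributions can it have otherwise?
We address them for arbitrary finite sets of i.i.d.\ hypotheses, with constants that depend on neither the number of hypotheses nor the observation space.
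Let $T$ be the number of observations after which the true hypothesis first has posterior probability at least $p\ge 2/3$ under a uniform prior, and let $m$ be its median.
Let $h$ be the squared Hellinger distance to the nearest rival, and let $B$ bound the evidence in one observation.
We prove
\[
P(|T-m|>t)\le C\exp\Big(-\frac{c\,h\,t^2}{B(m+t)}\Big),
\]
and the resulting window $\sqrt{Bm/h}$ is optimal.
For bounded likelihood ratios, $T/m\to1$ if and only if $mh\to\infty$.
The same condition gives a strong converse for every symmetric hypothesis set, without locating its threshold.
With no bound on the evidence, we show that outside a vanishing fraction of high confidence levels, the limit laws of $T$ are exactly those with increasing failure rate average.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecognition} can arrive in two ways.
A listener trying to name a song through static gathers many faint cues and becomes sure after a fairly predictable time.
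A detective waiting for one decisive clue may finish today or next year.
The two may need the same number of observations on average, yet only the listener can say how many remain.
We show that this distinction governs the identification of hypotheses from independent observations in general.

Prijatelj, Ireland, and Scheirer~\cite{PIS} propose that sample complexity be studied as a \emph{distribution}, since bounds on its mean do not tell a predictor how long it will wait.
For a Bayesian predictor with a fixed finite hypothesis set, they argue that this distribution has finite moments and is determined by them.
That leaves its shape open.
The question matters most for the very large hypothesis sets of learning and coding, where constants that depend on the hypothesis set say little.

Earlier work describes the shape in particular regimes.
Sequential analysis fixes the hypotheses and lets the error probability vanish~\cite{Wald,BV,DTV}.
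Coding theory proves sharp thresholds for codes of large minimum distance on specific channels~\cite{TZ00,TZ04,PSW}.
High-dimensional statistics proves them one family of models at a time, usually by computing matching upper and lower bounds~\cite{RXZ,MNSSZ,CS}.
To our knowledge, there has been no concentration inequality or sharp threshold criterion for the identification time of an arbitrary set of noisy hypotheses.
One obstacle is that noisy identification is not monotone, since one more observation can undo it.
Another is that a mixture of rivals can imitate the truth even when each rival is far from it.
Appendix~\ref{sec:bg} discusses this literature and the ideas we take from it.

\subsection{Contributions}
Following the notation and problem statement, the results are arranged as follows.
\begin{enumerate}
\item In Section~\ref{sec:tail}, we prove that the sample complexity has an exponential tail on the scale of its median, with universal constants.
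\item In Section~\ref{sec:spread}, we prove the main result, a Bernstein inequality for the sample complexity that does not involve the number of hypotheses. For bounded likelihood ratios it gives a necessary and sufficient condition for cutoff.
\item In Section~\ref{sec:consequences}, we deduce a strong converse that binds every predictor, a sharp threshold for learning any sparse symmetric rule from noisy labels, and a cutoff for detecting novelty.
\item In Section~\ref{sec:few}, we allow single observations to be decisive and determine the limit laws at typical confidence levels.
\end{enumerate}

\section{Notation}

Logarithms are natural and $x_+=\max(x,0)$.
The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

The hypothesis set $\Theta$ is finite with $|\Theta|\ge2$.
Its members are distinct probability laws $P_\theta$ on an arbitrary measurable space, with densities $f_\theta$ with respect to a common measure.
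The observations $X_1,X_2,\dots$ are i.i.d.\ from the \emph{ideal} hypothesis $\psi\in\Theta$, and the other hypotheses are its \emph{rivals}.
We write $P$ and $E$ for probability and expectation under $\psi$, and $E_{n-1}$ for expectation given $X_1,\dots,X_{n-1}$.
Sums over $\theta$ run over the rivals.
The likelihood ratio of a rival is $r_\theta=f_\theta/f_\psi$, so that $E\,r_\theta(X_1)\le1$.

We use Ville's inequality, by which a nonnegative supermartingale with initial mean $v$ ever reaches $a$ with probability at most $v/a$, and Doob's corresponding maximal inequality for submartingales.
We also use two facts about independent variables $\xi_1,\dots,\xi_n$.
\begin{itemize}
\item \textbf{Subadditivity of entropy}~\cite[Ch.~4]{BLM}.
For a bounded positive function $G$ of the $\xi_i$, let $\Ent(G)=E[G\log G]-E[G]\log E[G]$.
Then $\Ent(G)\le\sum_iE[\Ent^{(i)}(G)]$, where $\Ent^{(i)}$ is taken over $\xi_i$ alone.
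Moreover, for each constant $a>0$,
\[
\Ent(G)\le E[G\log(G/a)-G+a]\le E[(G-a)^2]/a.
\]
\item \textbf{Finner's inequality}~\cite{Finner}.
Suppose each of the events $A_1,\dots,A_j$ is determined by a subset of the variables, and each variable lies in exactly $i$ of these subsets.
Then $P(\bigcap_lA_l)\le\prod_lP(A_l)^{1/i}$.
\end{itemize}

\section{Problem Setting \& Statement}

A Bayesian predictor has a positive prior $\pi$ on $\Theta$ and requires a posterior probability $p\in(1/2,1)$.
For a finite set $A$ of time indices, put
\[
w_\theta=\frac{p}{1-p}\,\frac{\pi(\theta)}{\pi(\psi)},\qquad
Z(A)=\sum_\theta w_\theta\prod_{i\in A}r_\theta(X_i),\qquad
Z_n=Z(\{1,\dots,n\}).
\]
Thus $Z_n$ is the posterior odds against $\psi$, scaled so that $\psi$ has posterior probability at least $p$ exactly when $Z_n\le1$.
For $A\subseteq A'$, independence gives
\begin{equation}\label{eq:super}
E[Z(A')\mid (X_i)_{i\in A}]\le Z(A).
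\end{equation}
In particular, $Z_n$ is a supermartingale.

\textbf{We assume throughout that $w_\theta\ge2$ for every rival.}
This says that the prior alone dismisses no rival.
It holds for the uniform prior whenever $p\ge2/3$.

\begin{definition}
The \textbf{sample complexity} is $T=\min\{n:Z_n\le1\}$, the stopping time of~\cite{PIS}.
Its \textbf{median} is $m=\min\{n:P(T\le n)\ge1/2\}$.
A sequence of problems has \textbf{cutoff} if $T/m\to1$ in probability.
\end{definition}

A predictor that halts when any hypothesis reaches posterior probability $p$ halts at time $T$ whenever its answer is correct.

\begin{definition}
The \textbf{separation} of $\psi$ is $h=\min_\theta\big(1-E\sqrt{r_\theta(X_1)}\big)\in(0,1]$, its squared Hellinger distance to the nearest rival.
\end{definition}

Since $E\sqrt{Z_n}\le(1-h)^n\sum_\theta\sqrt{w_\theta}$ and $Z_0\ge2$, we have $1\le T<\infty$ almost surely.
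About $1/h$ observations distinguish $\psi$ from its nearest rival alone.
The product $mh$ therefore compares the whole problem with its hardest pairwise comparison.

\begin{definition}\label{def:B}
A number $B\ge2$ is an \textbf{evidence scale} if every rival satisfies
\[
E\Big[\big(r_\theta(X_1)^{-1/B}-e\big)_+^2\Big]\le h/B.
\]
Given an evidence scale, we write $\kappa=mh/B$.
\end{definition}

\begin{remark}
If no observation gives more than $b$ nats against a rival, that is, $r_\theta\ge e^{-b}$, then $B=\max(b,2)$ is an evidence scale.
Unbounded evidence, as with Gaussian noise, is also allowed.
The expectation above is at most $e^{2-B}E[1/r_\theta]$, so one can take $B=C\log\big(e\max_\theta E[1/r_\theta]/h\big)$ whenever this is finite.
\end{remark}

Our problem is to describe the law of $T/m$ uniformly over all hypothesis sets.
We will see that it lies within $O(\kappa^{-1/2})$ of the constant $1$.

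\section{The Tail of the Sample Complexity for Every Hypothesis Set}
\label{sec:tail}

This section needs no evidence scale.
For disjoint $A$ and $A'$, the assumption $w_\theta\ge2$ gives
\begin{equation}\label{eq:submult}
Z(A\cup A')\le Z(A)Z(A')/2.
\end{equation}

\begin{theorem}\label{th:blocks}
(Evidence from Disjoint Blocks)
Let $a\ge1$ be an integer, $0<\eta\le1$, $q=P(Z_a\le\eta)$, and $N=\lfloor n/a\rfloor$.
For every $k>0$,
\[
P(Z_n>1)\le P\big(\mathrm{Binomial}(N,q)<k\big)+\eta^ke^{qN}.
\]
\end{theorem}
\begin{proof}
Take $N$ disjoint blocks of length $a$ in $\{1,\dots,n\}$, and call a block $A$ good if $Z(A)\le\eta$.
The number of good blocks is $\mathrm{Binomial}(N,q)$.
For a nonempty collection $J$ of blocks, \eqref{eq:super} and \eqref{eq:submult} give
\[
P(Z_n>1,\text{ all blocks of $J$ good})\le E[Z_n;\text{ all blocks of $J$ good}]\le(\eta q)^{|J|}.
\]
The sum over $|J|\ge k$ is at most $\eta^k(1+q)^N$.
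\end{proof}

\begin{theorem}\label{th:tail}
(A Universal Exponential Tail)
For every $n$, we have $P(T>n)\le P(Z_n>1)\le Ce^{-cn/m}$.
In particular, $m/2\le E[T]\le Cm$.
\end{theorem}
\begin{proof}
Run the stopping rule six times in succession, each time from the prior and on fresh observations.
With probability at least $2^{-6}$, all six runs end by time $6m$.
When they end, the value of $Z$ on all observations so far is at most $2^{-5}$ by \eqref{eq:submult}.
By Ville's inequality, it then stays below $1/16$ with conditional probability at least $1/2$.
Hence $q=P(Z_{6m}\le1/16)\ge2^{-7}$.

For $n\ge6m$, apply Theorem~\ref{th:blocks} with $k=qN/2$.
The Chernoff bound gives $P(Z_n>1)\le e^{-qN/8}+(e/4)^{qN}$.
Smaller $n$ are covered by the constant $C$.
Finally, $E[T]\ge m\,P(T\ge m)\ge m/2$.
\end{proof}

\begin{remark}
Finite moments alone do not determine a distribution, but an exponential tail ensures that they do.
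Theorem~\ref{th:tail} thus confirms the moment determinacy asserted in~\cite{PIS} under our assumption on the prior.
It extends it to every weak limit of $T/m$ along growing hypothesis sets.
\end{remark}

\section{Identifying Information Spread Over Many Observations}
\label{sec:spread}

Fix an evidence scale $B$.
Then each $r_\theta$ is almost surely positive and each $\log r_\theta$ is integrable.
Define the posterior among the rivals, the one-step change in the odds, and its expected evidence by
\[
\mu_n(\theta)=\frac{w_\theta\prod_{i\le n}r_\theta(X_i)}{Z_n},\qquad
R_n=\frac{Z_n}{Z_{n-1}}=\sum_\theta\mu_{n-1}(\theta)r_\theta(X_n),\qquad
\ell_n=\log R_n,\qquad D_n=-E_{n-1}\ell_n\ge0.
\]
The quantity $D_n$ is the relative entropy from $P_\psi$ to a mixture of its rivals.
It can vanish even when $h$ is large, and this is the difficulty we must overcome.

\begin{theorem}\label{th:step}
(Fluctuation of a Single Step)
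For $0<s\le1/B$, the variable $U_n=(e^{s|\ell_n|}-1)^2$ satisfies
\[
E_{n-1}U_n\le48\,s^2B\,(D_n+h).
\]
\end{theorem}
\begin{proof}
By convexity, $e^{s|\ell|}-1\le sB(e^{|\ell|/B}-1)$, so it suffices to take $s=1/B$.
Let $\rho(\ell)=e^\ell-1-\ell\ge0$.
Since $E_{n-1}R_n\le1$, we have $E_{n-1}\rho(\ell_n)\le D_n$.
There are three ranges.
\begin{itemize}
\item If $\ell\ge0$, then $(e^{\ell/B}-1)^2\le(4/B^2)(e^{\ell/2}-1)^2\le(4/B^2)\rho(\ell)$.
\item If $-2B\le\ell<0$, then $(e^{|\ell|/B}-1)^2\le16\ell^2/B^2\le48\rho(\ell)/B$, because $\rho(\ell)\ge\ell^2/(2+|\ell|)$.
\item If $\ell<-2B$, then $(e^{|\ell|/B}-1)^2\le4(e^{-\ell/B}-e)_+^2$.
\end{itemize}
The function $r\mapsto(r^{-1/B}-e)_+^2$ is convex.
Definition~\ref{def:B} therefore gives $E_{n-1}(R_n^{-1/B}-e)_+^2\le h/B$.
Together these bounds give $E_{n-1}U_n\le(48D_n+4h)/B$.
\end{proof}

\subsection{The Odds Cannot Stall Near the Threshold}

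We replace the event $\{Z_n>1\}$ by a smooth version.
Let $\sigma(x)=e^x/(1+e^x)$, and for $0<s\le1/B$ put
\[
\Psi_n=\sigma(s\log Z_n)=\frac{Z_n^s}{1+Z_n^s},\qquad
W_n=\Psi_n(1-\Psi_n),\qquad
\delta_n=E\Psi_{n-1}-E\Psi_n,\qquad
\cE_n=E[W_{n-1}(D_n+h)].
\]
The map $z\mapsto z^s/(1+z^s)$ is increasing and concave, so $\Psi_n$ is a supermartingale and $\delta_n\ge0$.
The weight $W_n$ is appreciable only when $|\log Z_n|=O(1/s)$.
The quantity $\cE_n$ is finite because $D_n\le\max_\theta E[-\log r_\theta]$.

Since $\sigma'=\sigma(1-\sigma)$ and $|(\log\sigma')'|\le1$, we have $e^{-|y|}\le\sigma'(x+y)/\sigma'(x)\le e^{|y|}$.
This bound and its integrals give
\begin{equation}\label{eq:logistic}
|W_n-W_{n-1}|\le W_{n-1}\sqrt{U_n},\qquad
|\Psi_n-\Psi_{n-1}|\le W_{n-1}\sqrt{U_n},\qquad
|\Psi_n-\Psi_{n-1}-sW_{n-1}\ell_n|\le W_{n-1}U_n.
\end{equation}
Theorem~\ref{th:step} gives
\begin{equation}\label{eq:WU}
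E[W_{n-1}U_n]\le48s^2B\,\cE_n.
\end{equation}

The next theorem is the central step.
It says that, on average near the threshold, the log odds fall at a rate of order at least $h$.
If the mixture of rivals imitates $\psi$, then the rivals must disagree with each other, and a new observation moves $\mu_n$.
The symmetry of the observations shows that this movement also forces the odds down.

\begin{theorem}\label{th:stall}
(No Stalling)
If $sB\le1/720$, then for every $n\ge1$,
\[
\cE_n\le\frac{11\,\delta_n}{s}+\frac4n\,E\big[W_n|\log Z_n|\big].
\]
\end{theorem}
\begin{proof}
Write $M=E[W_{n-1}D_n]$, $\zeta=E[W_n|\log Z_n|]/n$, and $K=\KL(\mu_n\|\mu_{n-1})\ge0$.

\emph{Drift.}
The third inequality of \eqref{eq:logistic}, together with \eqref{eq:WU}, gives
\begin{equation}\label{eq:a}
M\le\delta_n/s+48sB\,\cE_n.
\end{equation}

\emph{Symmetry.}
For $i\le n$, let $A_i=\sum_\theta\mu_n(\theta)\log r_\theta(X_i)$.
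Since $w_\theta\ge1$, every product $\prod_{i\le n}r_\theta(X_i)$ is at most $Z_n$.
Hence $\sum_{i\le n}A_i\le\log Z_n$.
Both $W_n$ and $\mu_n$ are symmetric functions of $X_1,\dots,X_n$, so $E[W_nA_i]$ does not depend on $i$.
It follows that $E[W_nA_n]\le\zeta$.

Bayes' rule gives $r_\theta(X_n)=R_n\,\mu_n(\theta)/\mu_{n-1}(\theta)$, so $A_n=\ell_n+K$.
Using \eqref{eq:logistic} and $|\ell_n|\le\sqrt{U_n}/s$, we obtain
\begin{equation}\label{eq:b}
E[W_nK]\le\zeta-E[W_n\ell_n]\le\zeta+M+E[W_{n-1}U_n]/s\le\zeta+M+48sB\,\cE_n.
\end{equation}

\emph{Separation.}
Let $a=\sum_\theta\sqrt{\mu_n(\theta)\mu_{n-1}(\theta)}\in(0,1]$.
By Jensen's inequality, $K\ge-2\log a\ge2(1-a)$.
Let $d=1-E_{n-1}\sqrt{R_n}$.
Then $d\le D_n/2$ and $E_{n-1}(\sqrt{R_n}-1)^2\le2d$.
Since $a\sqrt{R_n}=\sum_\theta\mu_{n-1}(\theta)\sqrt{r_\theta(X_n)}$, the definition of $h$ gives
\[
h\le d+E_{n-1}\big[(1-a)\sqrt{R_n}\big].
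\]
If $1/4\le R_n\le4$, then $(1-a)\sqrt{R_n}\le K$.
Otherwise, $(1-a)\sqrt{R_n}\le\sqrt{R_n}\le2(\sqrt{R_n}-1)^2$.
Therefore
\[
h\le\tfrac52D_n+E_{n-1}[K;\,1/4\le R_n\le4].
\]
When $1/4\le R_n\le4$, we have $W_{n-1}\le4^sW_n\le2W_n$.
Multiplying by $W_{n-1}$ and taking expectations gives
\begin{equation}\label{eq:c}
h\,E[W_{n-1}]\le\tfrac52M+2E[W_nK].
\end{equation}

Now $\cE_n=M+hE[W_{n-1}]$.
Applying \eqref{eq:c}, \eqref{eq:b}, and \eqref{eq:a} in turn,
\[
\cE_n\le\tfrac{11}2M+96sB\,\cE_n+2\zeta\le\frac{11\delta_n}{2s}+360sB\,\cE_n+2\zeta.
\]
Since $360sB\le1/2$, the claim follows.
\end{proof}

The odds could still be far above the threshold on some observation sequences and far below it on others.
Subadditivity of entropy shows that this situation cannot last either.

\begin{theorem}\label{th:rate}
(The Rate of the Transition)
Let $G_n$ be either of the processes $\Psi_n$ and $1-\Psi_n$.
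Let $n\ge1$, $g=E[G_n]$, and $L=\log(1/g)$.
If $g\le3/4$, $sB\le10^{-4}$, and $L\le10^{-4}snh$, then
\[
g\le1320\Big(\frac{nsB}{L}+\frac1{sh}\Big)\delta_n.
\]
\end{theorem}
\begin{proof}
We bound the two terms on the right of the identity
\begin{equation}\label{eq:split}
gL=\Ent(G_n)+E[G_n\log(1/G_n)].
\end{equation}
For the first, use subadditivity of entropy and the symmetry of $G_n$.
Together with \eqref{eq:logistic}, $W_{n-1}\le G_{n-1}$, and \eqref{eq:WU}, they give
\[
\Ent(G_n)\le n\,E\frac{(G_n-G_{n-1})^2}{G_{n-1}}\le n\,E[W_{n-1}U_n]\le48ns^2B\,\cE_n.
\]

For the second, note that $L\ge\log(4/3)>1/4$ and that $\log(1/x)\le(1-x)(1+\log(1/x))$ on $(0,1]$.
If $G_n\ge g^{20}$, it follows that $G_n\log(1/G_n)\le(1+20L)W_n\le24LW_n$.
If $G_n<g^{20}$, then, as $g^{20}<1/e$, we have $G_n\log(1/G_n)\le20Lg^{20}\le gL/10$.
Also $W_n\le W_{n-1}(2+U_n)$, so \eqref{eq:WU} and $h\le1$ give $hE[W_n]\le3\cE_n$.
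Substituting in \eqref{eq:split},
\begin{equation}\label{eq:mid}
0.9\,gL\le72\,(ns^2B+L/h)\,\cE_n.
\end{equation}

Next, $s|\log Z_n|\le\log(1/G_n)+\log(1/(1-G_n))$.
Thus $sW_n|\log Z_n|\le G_n\log(1/G_n)+G_n$.
By Jensen's inequality, its expectation is at most $gL+g\le5gL$.
Theorem~\ref{th:stall} now gives $\cE_n\le11\delta_n/s+20gL/(sn)$, and \eqref{eq:mid} becomes
\[
0.9\,gL\le792\Big(nsB+\frac L{sh}\Big)\delta_n+1440\Big(sB+\frac L{snh}\Big)gL.
\]
The last term is at most $0.3\,gL$.
Rearranging proves the claim.
\end{proof}

\subsection{Concentration of the Sample Complexity}

We now iterate Theorem~\ref{th:rate} outward from the median, doubling $s$ as the probabilities become smaller.

\begin{theorem}\label{th:aon}
(Identification Is All or Nothing)
For every $0<\epsilon\le1$, with probability at least $1-Ce^{-c\epsilon^2\kappa}$,
\[
Z_n>e^{c\epsilon mh}\ \text{ for all }n\le(1-\epsilon)m,
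\qquad\text{and}\qquad
Z_n<e^{-c\epsilon mh}\ \text{ for all }n\ge(1+\epsilon)m.
\]
\end{theorem}
\begin{proof}
Let $x=c_1\epsilon^2\kappa$, where $c_1$ is a small universal constant fixed below.
If $x<1$, the claim is vacuous for suitable $c$ and $C$, so assume $x\ge1$.
For $k\ge0$ put
\[
L_k=2\cdot4^k,\qquad
s_k=\frac1B\sqrt{\frac{L_k}{\kappa}},\qquad
\gamma_k=\frac{\sqrt{L_k\kappa}}{17\cdot1320\,m},\qquad
\Delta_k=\Big\lceil\frac{2L_k}{\gamma_k}\Big\rceil.
\]
Let $J$ be the least index with $L_J\ge2x$, so that $L_J\le8x$.
Since $m/\sqrt\kappa=\sqrt{mB/h}\ge1$,
\[
1+\sum_{k\le J}\Delta_k\le Cm\sqrt{L_J/\kappa}\le C\sqrt{8c_1}\,\epsilon m.
\]
Fix $c_1$ so that this is at most $\epsilon m/2$ and so that $\sqrt{8c_1}\le10^{-4}/2$.
Then for all $k\le J$ and $m/2\le n\le2m$,
\begin{equation}\label{eq:range}
s_kB\le10^{-4},\qquad L_k\le10^{-4}s_knh,\qquad\gamma_k\le\kappa/m\le1.
\end{equation}

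We treat two directions together.
In the \emph{forward} direction, let $G=\Psi$, $n_{-1}=m$, and $n_k=n_{k-1}+\Delta_k$.
In the \emph{backward} direction, let $G=1-\Psi$, $n_{-1}=m-1$, and $n_k=n_{k-1}-\Delta_k$.
For $k\le J$, all these times lie within $\epsilon m/2$ of $m$.
Let $g_k(n)=E[G_n]$, computed with $s=s_k$.
It is nonincreasing as $n$ moves in the chosen direction.
We show by induction that
\begin{equation}\label{eq:claim}
g_k(n_k)\le e^{-L_k}\qquad(0\le k\le J).
\end{equation}

First we check that
\begin{equation}\label{eq:start}
g_k(n_{k-1})\le\min\big(3/4,\,e^{-L_k/8}\big).
\end{equation}
For $k=0$, the minimum is $3/4$.
Optional stopping gives $E[1-\Psi_m]\ge P(T\le m)/2\ge1/4$, and directly $E[\Psi_{m-1}]\ge P(T>m-1)/2\ge1/4$.
This proves \eqref{eq:start} for $k=0$ in both directions.
For $k\ge1$, we have $s_k=2s_{k-1}$ and $\sigma(2y)\le2\sigma(y)$.
The induction hypothesis gives $g_k(n_{k-1})\le2e^{-L_k/4}$, which implies \eqref{eq:start} because $L_k\ge8$.

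Suppose \eqref{eq:claim} fails at $k$.
Then $L=\log(1/g_k(n))$ lies in $[L_k/8,L_k]$ for every $n$ between $n_{k-1}$ and $n_k$.
By \eqref{eq:range}, Theorem~\ref{th:rate} applies at these times, and
\[
\frac{ns_kB}{L}+\frac1{s_kh}\le\frac{17m}{\sqrt{L_k\kappa}}.
\]
Hence $|g_k(n)-g_k(n-1)|\ge\gamma_kg_k(n)$.
A forward step therefore multiplies $g_k$ by at most $1/(1+\gamma_k)$, and a backward step by at most $1-\gamma_k$.
Both factors are at most $e^{-\gamma_k/2}$.
After $\Delta_k$ steps we get $g_k(n_k)\le e^{-L_k}$, a contradiction.
This proves \eqref{eq:claim}.

Finally, take $s=s_J$ and set $y=x/s_J\ge\sqrt{c_1/8}\,\epsilon mh$.
If $Z_n\ge e^{-y}$, then $\Psi_n\ge\sigma(-x)\ge e^{-x}/2$.
By Ville's inequality and \eqref{eq:claim}, this happens at or after the forward time $n_J$ with probability at most $2e^xe^{-2x}=2e^{-x}$.
Likewise, $Z_n\le e^y$ implies $1-\Psi_n\ge e^{-x}/2$.
By Doob's inequality, this happens at or before the backward time $n_J$ with probability at most $2e^{-x}$.
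\end{proof}

\begin{theorem}\label{th:main}
(A Bernstein Inequality for the Sample Complexity)
For every hypothesis set, every evidence scale $B$, and every integer $t\ge0$,
\[
P(|T-m|>t)\le C\exp\Big(-\frac{c\,h\,t^2}{B(m+t)}\Big).
\]
Moreover, $\Var(T)\le C\,(B/h)\,E[T]$.
\end{theorem}
\begin{proof}
The case $t=0$ is trivial.
For $1\le t\le m$, apply Theorem~\ref{th:aon} with $\epsilon=t/m$.
For $t>m$, only the upper tail remains, and it suffices to show $P(T>n)\le Ce^{-c\kappa n/m}$ for $n\ge2m$.

If $\kappa$ is below any fixed universal constant, this follows from Theorem~\ref{th:tail}.
Otherwise, use Theorem~\ref{th:blocks} with $a=2m$, $\eta=e^{-c\kappa}$, and $k=N/2$.
Theorem~\ref{th:aon} with $\epsilon=1$ gives $1-q\le Ce^{-c\kappa}$.
For large $\kappa$,
\[
P(T>n)\le2^N(Ce^{-c\kappa})^{N/2}+e^{N-c\kappa N/2}\le2e^{-c\kappa N/4},
\]
and $N\ge n/(4m)$.

Summing the tail bound gives $E(T-m)^2\le C(Bm/h+B^2/h^2)$, while Theorem~\ref{th:tail} gives $E(T-m)^2\le Cm^2$.
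Use the first bound if $B/h\le m$ and the second otherwise.
In both cases $\Var(T)\le CBm/h$, and $m\le2E[T]$.
\end{proof}

\begin{corollary}\label{co:cutoff}
(Cutoff Is Equivalent to a Product Condition)
Consider any sequence of problems in which $e^{-b}f_\psi\le f_\theta\le e^bf_\psi$ for all rivals and a fixed $b$.
The hypothesis sets, observation spaces, priors, and values of $p$ may all vary.
The sequence has cutoff if and only if $mh\to\infty$.
\end{corollary}
\begin{proof}
$(\impliedby)$: Apply Theorem~\ref{th:main} with $B=\max(b,2)$.

$(\implies)$: Let $\theta$ be a nearest rival, and let $A$ be the event that $\prod_{i\le k}r_\theta(X_i)>1/2$ for all $k\le2m$.
Since $w_\theta\ge2$, we have $T>2m$ on $A$.
Ville's inequality for the reciprocal product shows that $A$ has probability at least $1/2$ under $\theta$.
Also,
\[
E[r_\theta^2]=1+E(r_\theta-1)^2\le1+4e^bE(\sqrt{r_\theta}-1)^2=1+8e^bh.
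\]
The Cauchy--Schwarz inequality gives $P(T>2m)\ge P(A)\ge\frac14\exp(-16e^bmh)$.
Cutoff forces this to vanish, so $mh\to\infty$.
\end{proof}

\begin{remark}
The window $\sqrt{Bm/h}$ cannot be improved.
Take $0<\eta\le1/2$ and one rival with $r=e^{-B}$ with probability $\eta/B$ and $r=1-\eta$ otherwise.
The rival puts its remaining mass on a symbol that $\psi$ never emits.
Then $h$ and the mean of $-\log r$ have order $\eta$, while the variance of $-\log r$ has order $B\eta$.
As $p\to1$, the renewal central limit theorem gives Gaussian fluctuations of $T$ of order $\sqrt{Bm/h}$.
\end{remark}

\begin{remark}
Some assumption on the prior is necessary.
Take one rival with weight $2$, bounded log likelihood ratio, and separation tending to zero.
Then $m$ has order $1/h$, and there is no cutoff.
Append to each observation an independent pair $(i,z)\in\{1,\dots,k\}\times\{\pm1\}$, uniform under $\psi$.
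As in~\cite{Paninski}, split the rival into $2^k$ rivals of weight $2^{1-k}$, indexed by $v\in\{\pm1\}^k$, under which the pair has probability $(1+zv_i/2)/(2k)$.
The odds $Z_n$ are unchanged until an index $i$ repeats, so for large enough $k$ there is still no cutoff.
Yet the separation is now bounded below, and $mh\to\infty$.
\end{remark}

\section{Sharp Thresholds for Identification and Novelty}
\label{sec:consequences}

\subsection{A Threshold for Every Predictor}

The median was defined by one particular stopping rule.
We now show that, on average over the hypotheses, no predictor succeeds earlier.
Take the uniform prior and $p=2/3$.
Let $m_\psi$ and $\kappa_\psi$ be the values of $m$ and $\kappa$ when $\psi$ is ideal, and let $\kappa_*=\min_\psi\kappa_\psi$.
Let $\alpha(n)$ be the largest probability with which any estimator names a uniformly random $\psi$ from $n$ observations.

\begin{corollary}\label{co:converse}
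(Strong Converse)
For $0<\epsilon\le1$,
\[
\frac{|\{\psi:(1+\epsilon)m_\psi\le n\}|}{|\Theta|}-Ce^{-c\epsilon^2\kappa_*}
\;\le\;\alpha(n)\;\le\;
\frac{|\{\psi:(1-\epsilon)m_\psi<n\}|}{|\Theta|}+Ce^{-c\epsilon^2\kappa_*}.
\]
In particular, suppose a group of symmetries of the observation space acts transitively on $\Theta$, so that all $m_\psi$ equal some $m$.
If $\kappa_*\to\infty$, then $\alpha(n)$ passes from near $0$ to near $1$ in a window of width $O(m/\sqrt{\kappa_*})$ around $m$.
\end{corollary}
\begin{proof}
If $Z_n\le1$, then $\psi$ is the unique maximum likelihood hypothesis.
With Theorem~\ref{th:aon}, this gives the lower bound.

The posterior probability of $\psi$ is $1/(1+Z_n/2)$.
If $n\le(1-\epsilon)m_\psi$, Theorem~\ref{th:aon} shows that it is at most $\eta=2e^{-c\epsilon^2\kappa_*}$, except with probability $Ce^{-c\epsilon^2\kappa_*}$.
Given the observations, an estimator is correct with the posterior probability of its guess.
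So the probability that it is correct with a guess of posterior probability at most $\eta$ is at most $\eta$.
This gives the upper bound.
\end{proof}

A crude lower bound on $m$ is therefore enough to prove a sharp threshold, as the following application shows.

\begin{corollary}\label{co:sparse}
(Every Sparse Symmetric Rule Has a Sharp Threshold)
Let $0<\eta<1/2$, $1\le k<N$, and $0<q<1$.
Let $\phi:\{0,1\}^k\to\{0,1\}$ be symmetric and nonconstant.
For an unknown $k$-subset $S$ of $\{1,\dots,N\}$, each observation consists of a vector $x$ of $N$ independent $\mathrm{Bernoulli}(q)$ bits and the label $\phi(x_S)$, flipped independently with probability $\eta$.
There is a number $m$ such that, for all $0<\epsilon\le1$,
\[
\alpha(n)\le CN^{-c_\eta\epsilon^2}\ \text{ if }n\le(1-\epsilon)m,
\qquad
\alpha(n)\ge1-CN^{-c_\eta\epsilon^2}\ \text{ if }n\ge(1+\epsilon)m,
\]
where $c_\eta>0$ depends only on $\eta$.
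\end{corollary}
\begin{proof}
Permutations of the coordinates act transitively on the hypotheses, and $B=\max(2,\log\frac{1-\eta}{\eta})$ is an evidence scale.
By Corollary~\ref{co:converse}, it suffices to show $mh\ge c_\eta\log N$ for $N\ge64$.
Smaller $N$ are covered by the constant $C$.

Given $x_{S\cap S'}$, the values $\phi(x_S)$ and $\phi(x_{S'})$ are i.i.d.
They therefore differ with probability $2E[\Var(\phi(x_S)\mid x_{S\cap S'})]$.
For $S\ne S'$ this is positive, and it is smallest when $|S\cap S'|=k-1$.
Call such sets adjacent.
Both the squared Hellinger distance and the relative entropy between two hypotheses equal this probability times a constant depending only on $\eta$.
Hence adjacent hypotheses have relative entropy $C_\eta h$.

There are at least $N/2$ pairwise adjacent sets: take either those containing a fixed $(k-1)$-set or those inside a fixed $(k+1)$-set.
By Theorem~\ref{th:tail}, maximum likelihood with $n=\lceil Cm\rceil$ observations errs with probability at most $1/2$ under every hypothesis.
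Fano's inequality~\cite{CT} gives $nC_\eta h\ge\frac12\log(N/2)-\log2\ge\frac14\log N$.
\end{proof}

\begin{remark}
Disjunction gives noisy group testing with a Bernoulli design, whose exact threshold at sublinear sparsity was found by Chen and Scarlett~\cite{CS}.
Corollary~\ref{co:sparse} does not locate the threshold.
It shows that one exists at every sparsity and for every symmetric rule, including threshold tests and parities.
\end{remark}

\subsection{A Threshold for Probable Novelty}

Now suppose the predictor knows only the rivals, so that its hypothesis set is misspecified.
It represents the unknown by a process with joint densities $u_n$, chooses weights $w_\theta\ge2$, and declares novelty at
\[
T_?=\min\Big\{n:\sum_\theta w_\theta\prod_{i\le n}f_\theta(X_i)\le u_n(X_1,\dots,X_n)\Big\}.
\]
If a known $\theta$ generated the data, a false declaration would have probability at most $1/w_\theta$, by Ville's inequality.
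Define $m$, $h$, and $\kappa$ from these weights and the actual law $\psi$.
Let $\varrho=\KL(P_\psi^{\otimes2m}\|u_{2m})$ be the redundancy of $u$.

\begin{corollary}
(Cutoff for Exhaustive Falsification)
For $0<\epsilon\le1$,
\[
P(|T_?-m|>\epsilon m+1)\le Ce^{-c\epsilon^2\kappa}+\frac{C(\varrho+1)}{\epsilon mh}.
\]
\end{corollary}
\begin{proof}
The process $V_n=u_n(X_1,\dots,X_n)/\prod_{i\le n}f_\psi(X_i)$ is a nonnegative supermartingale with $V_0=1$.
The time $T_?$ is the first $n$ with $Z_n\le V_n$.
Let $y=c\epsilon mh$ be as in Theorem~\ref{th:aon}, and let $n'=\lceil(1+\epsilon)m\rceil\le2m$.
On the event of that theorem, $(1-\epsilon)m<T_?\le n'$ unless $\sup_nV_n\ge e^y$ or $V_{n'}<e^{-y}$.
The first exception has probability at most $e^{-y}$.
The second has probability at most $(\varrho+1)/y$, because $E(-\log V_{n'})_+\le\varrho+E(\log V_{n'})_+\le\varrho+1$.
\end{proof}

Thus, if $\kappa\to\infty$ and $\varrho=o(mh)$, the predictor detects novelty when it would have identified $\psi$ had it known that hypothesis.

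\section{Identifying Information Held in Few Observations}
\label{sec:few}

We now drop the evidence scale, so that one observation may falsify many rivals outright.
Cutoff can then fail, but the shape of the distribution remains constrained.

\begin{definition}
(\cite{BEM})
A law on $(0,\infty)$ with survival function $S$ has \textbf{increasing failure rate average} (IFRA) if $S(t)^{1/t}$ is nonincreasing in $t>0$.
\end{definition}

Exponential laws and point masses are the two extreme cases.
Take the uniform prior, and call $\lambda=\log\frac p{1-p}\ge1$ the confidence level.
Write $T_\lambda$ and $m_\lambda$ for the sample complexity and its median.
With $O(A)=\sum_\theta\prod_{i\in A}r_\theta(X_i)$ and $O_n=O(\{1,\dots,n\})$, the time $T_\lambda$ is the first $n$ with $O_n\le e^{-\lambda}$.

\begin{theorem}\label{th:ifra}
(The Limit Laws of the Sample Complexity)
\begin{enumerate}
\item For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following property.
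For every hypothesis set, ideal hypothesis, and $\Lambda\ge1$, there is a subset of $[\Lambda,2\Lambda]$ of Lebesgue measure at most $C_\epsilon$ such that, for every other $\lambda\in[\Lambda,2\Lambda]$ with $m_\lambda\ge C_\epsilon$, the law of $T_\lambda/m_\lambda$ is within L\'evy distance $\epsilon$ of an IFRA law.
\item Every IFRA law is the weak limit of $T_\lambda/a$ along some sequence of hypothesis sets and scales $a\to\infty$ for which $T_\lambda$ does not depend on $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.}
For disjoint sets, $O(A\cup A')\le O(A)O(A')$.
Thus $T_{2\Lambda}$ is at most the sum of two independent copies of $T_\Lambda$.
Theorem~\ref{th:tail} then gives a universal $C_2$ such that $m_\Lambda\le m_\lambda\le C_2m_\Lambda$ on $[\Lambda,2\Lambda]$.

Fix an integer $K\ge2$, suppose $m_\Lambda\ge K$, and put
\[
a=\lfloor m_\Lambda/K\rfloor,\qquad x=\log(2K^3),\qquad S_\lambda(i)=P(T_\lambda>ia).
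\]
Let $1\le i<j\le K^2$.
Arrange the first $ja$ observations in a cycle of $j$ blocks of length $a$.
Let $A_1,\dots,A_j$ be the unions of $i$ cyclically consecutive blocks, so that each block lies in exactly $i$ of them.
By \eqref{eq:super} and Markov's inequality,
\[
P\big(O_{ja}>e^{-\lambda},\ O(A_l)\le e^{-\lambda-x}\big)\le e^{-x}.
\]
By Ville's inequality started at $T_{\lambda+2x}$,
\[
P\big(O(A_l)>e^{-\lambda-x}\big)=P\big(O_{ia}>e^{-\lambda-x}\big)\le S_{\lambda+2x}(i)+e^{-x}.
\]
Finner's inequality, applied to the events $\{O(A_l)>e^{-\lambda-x}\}$, now yields
\begin{equation}\label{eq:finner}
S_\lambda(j)\le\big(S_{\lambda+2x}(i)+e^{-x}\big)^{j/i}+je^{-x}.
\end{equation}

For each $i$, the function $\lambda\mapsto S_\lambda(i)$ is nondecreasing with values in $[0,1]$.
Hence $\int_\Lambda^{2\Lambda}(S_{\lambda+2x}(i)-S_\lambda(i))\,d\lambda\le2x$.
Outside a set of measure at most $4K^3x$, the integrand is at most $1/(2K)$ for all $i\le K^2$.
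For the remaining $\lambda$, \eqref{eq:finner} gives
\begin{equation}\label{eq:approx}
S_\lambda(j)\le\big(S_\lambda(i)+1/K\big)^{j/i}+1/K\qquad(1\le i<j\le K^2).
\end{equation}

We claim that for some $K$ depending only on $\epsilon$, \eqref{eq:approx} places the law of $T_\lambda/m_\lambda$ within $\epsilon$ of an IFRA law.
Otherwise there are counterexamples with $K\to\infty$.
By Theorem~\ref{th:tail}, their laws have a subsequential weak limit on $[0,\infty)$, with survival function $S$.
The mesh $a/m_\lambda$ lies between $1/(2C_2K)$ and $1/K$, so the points $ia/m_\lambda$ with $i\le K^2$ become dense in $(0,\infty)$.
Passing to the limit in \eqref{eq:approx} gives $S(t')\le S(t)^{t'/t}$ for continuity points $0<t<t'$.
Right continuity extends this to all $0<t<t'$.

The definition of the median gives $S(1/2)\ge1/2$.
Hence $S(t)\ge4^{-t}$ for $t\le1/2$, and there is no atom at zero.
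The limit is IFRA, a contradiction.
Part 1 follows with $C_\epsilon=\max(4K^3x,\,C_2K)$.

\emph{Part 2.}
We turn a construction from reliability theory~\cite{BEM} into a hypothesis set.
Write the survival function as $e^{-t\beta(t)}$, where $\beta$ is nondecreasing with values in $[0,\infty]$.
Approximating $\beta$ from below at its continuity points reduces the claim to
\[
\beta(t)=\sum_{l=1}^k\beta_l\mathbf 1\{t\ge t_l\},\qquad \beta_l,t_l>0.
\]
This is the law of $\min_l\max(t_l,\xi_l)$, where the $\xi_l$ are independent exponentials of rates $\beta_l$.

Form disjoint groups of items $I_1,\dots,I_k$.
Group $I_l$ has one item of rate $\beta_l$ and $N$ items of rate $(\log N)/t_l$.
An observation shows one item with a binary label, or else a blank.
Each item appears with probability equal to its rate divided by $a$.
The ideal hypothesis labels every item $0$.
There is one rival for each choice of one item from every group, and it labels exactly those items $1$.

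Here $O_n$ counts the rivals none of whose items has appeared.
For every $\lambda$, therefore, $T_\lambda$ is the first time some group has been seen in full.
As $a\to\infty$, the first appearance times divided by $a$ converge to independent exponentials with the given rates.
As $N\to\infty$, the largest of $N$ independent exponentials of rate $(\log N)/t_l$ tends to $t_l$ in probability.
A diagonal sequence gives the claim.
\end{proof}

\begin{remark}
The hypotheses in Part 2 have noiseless labels, so at typical confidence levels noise creates no new limit laws.
IFRA laws satisfy $E[T^k]\le k!\,E[T]^k$~\cite{BP}.
By Theorem~\ref{th:tail}, these inequalities pass asymptotically to the sample complexity at such levels.
No identification problem is then more variable, relative to its mean, than waiting for a single decisive clue.
\end{remark}

\begin{remark}
Exceptional confidence levels do occur.
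Let $\psi$ be $\mathrm{Bernoulli}(\eta)$ and let its only rival be $\mathrm{Bernoulli}(\eta e^{-\lambda-1})$.
Let $\eta\to0$ and $\lambda\to\infty$.
In the limit, the first success identifies $\psi$ if it arrives before time $1/\eta$, and otherwise the second does.
The limiting survival function of $\eta T_\lambda$ is $e^{-t}\max(1,t)$, which is not IFRA.
\end{remark}

\section{Conclusion}

We can now answer the three opening questions for i.i.d.\ observations.
The sample complexity varies by at most the order of $\min(m,\sqrt{Bm/h})$, however many hypotheses there are.
With bounded likelihood ratios, it is asymptotically deterministic exactly when the whole problem is much harder than its hardest pairwise comparison.
In that case a single simulated run estimates the median, and hence the whole distribution, to first order.
When single observations can be decisive, the limit laws at typical confidence levels are exactly the IFRA laws.

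These results do not give a formula for the median, and they do not classify the laws at exceptional confidence levels.
They also do not cover the dependent processes considered in~\cite{PIS}.
Theorem~\ref{th:stall} uses the symmetry of the posterior in the observations, and a replacement for that step is needed for processes with memory.

\appendices
\section{Background and Related Works}
\label{sec:bg}

\subsection{Sequential Analysis and Sample Complexity}
For two fixed hypotheses, the log odds form a random walk, and exponential tails and Gaussian fluctuations of the stopping time are classical~\cite{Wald,Stein}.
Baum and Veeravalli~\cite{BV} study the posterior threshold rule for several hypotheses.
Dragalin, Tartakovsky, and Veeravalli~\cite{DTV} prove its asymptotic optimality for a fixed hypothesis set.
More recent work determines the sample complexity of two hypotheses up to constants~\cite{PJL} and compares experiments by their expected sequential sampling costs~\cite{LL}.
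Theorem~\ref{th:main} concerns the fluctuations, and it is uniform over hypothesis sets and confidence levels.

\subsection{Sharp Thresholds and Cutoff}
The closest predecessors of Corollary~\ref{co:converse} are the theorems of Tillich and Z\'emor~\cite{TZ00,TZ04}, extended to the $q$-ary symmetric channel in~\cite{PSW}.
They show that large minimum distance makes the decoding error jump sharply as the noise level varies.
Their proofs use the geometry of decoding regions for particular channels.
Our parameter is the number of observations, and the hypotheses are arbitrary.

Combining a derivative formula with an isoperimetric or entropy inequality goes back to Margulis~\cite{Margulis} and Talagrand~\cite{Talagrand}; see also Rossignol~\cite{Rossignol}.
Theorem~\ref{th:rate} follows that plan.
The tempered odds $\Psi_n$ take the place of a monotone event, and Theorem~\ref{th:stall} takes the place of a count of pivotal coordinates.

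Aldous~\cite{Aldous} gave concentration criteria for cover times, which include noiseless exhaustive falsification.
The terms cutoff and product condition come from Markov chain mixing.
There, Ding, Lubetzky, and Peres~\cite{DLP} proved an analogous equivalence, with a geometric-mean window, for birth-and-death chains.
All-or-nothing transitions are known for sparse regression~\cite{RXZ} and for planted subgraphs~\cite{MNSSZ}, among other models.

\subsection{Reliability Theory}
Birnbaum, Esary, and Marshall~\cite{BEM} showed that the IFRA laws are the limits of lifetimes of monotone systems with independent exponential components.
The noiseless case of Theorem~\ref{th:ifra} is a translation of their result.
What is added here is the extension to noisy evidence, where identification is not a monotone event.

\end{document}
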